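# Isotone projection cones for the $p$-norms: a dichotomy at $p=2$

Claude

*Autonomous unpublished manuscript*

This article determines the order of magnitude of the family of isotone projection cones in $\mathbb R^n$ with respect to the $p$-norm. For $2\le p<\infty$ the family has the full dimension $n(n-1)$. For $1<p<2$ its dimension lies between $3n-4$ and $11n$, and it has nonempty interior among the simplicial cones if and only if $n\le4$.

**Keywords:** generalized projection; isotone projection cone; simplicial cone; $p$-norm

**AMS Subject Classifications:** 90C25; 47H07; 41A65

## 1. Introduction

Given $p\in(1,+\infty)$ and a generating pointed closed convex cone $K\subset\mathbb R^n$, the projection onto $K$ with respect to the norm $\eta_p(x)=(|x_1|^p+\dots+|x_n|^p)^{1/p}$ is
$$P_K^{\eta_p}(x):=\operatorname{argmin}\{\eta_p(x-y):y\in K\}.$$
Write $x\le y$ if $y-x\in K$. When the projection preserves this order, $K$ is called an *$\eta_p$-isotone projection cone*, or briefly *$\eta_p$-isotone*.

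For $p=2$ these cones were characterized by Isac and Németh [6,7]: they are the simplicial cones whose facet normals form pairwise non-acute angles. In particular, they include an open set of simplicial cones. They are used in iterative methods for complementarity problems [12].

Ferreira and Németh [3] extended the notion to a class of convex functions containing every $\eta_p$, and proved that all the resulting cones are simplicial (Theorem 9 of [3]). Conversely, they showed that each simplicial cone is isotone for norms adapted to its generators. For the fixed norm $\eta_p$, their example is the nonnegative orthant, which works for every $p$ (Theorem 11 of [3]). Later work on generalized projections includes optimality conditions [4], Moreau-type decompositions [11], and the failure of convexity of metric polars for $p\ne2$ [9]. We know of no earlier estimate of the size of the family of $\eta_p$-isotone cones for $p\neq2$.

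The goal of this article is to find how far Theorem 11 of [3] can be extended beyond the orthant. Simplicial cones in $\mathbb R^n$, $n\ge2$, depend on $n(n-1)$ parameters. We prove the following.

* There is a nonempty open set of cones which are $\eta_p$-isotone for all $p\in[2,+\infty)$ simultaneously (Theorem 6).
* For $1<p<2$, a nonempty open set of $\eta_p$-isotone cones exists if and only if $n\le4$ (Theorems 6 and 8).
* For $1<p<2$, the $\eta_p$-isotone cones depend on at least $3n-4$ and at most $11n$ parameters. This is our main result (Theorem 10).

For $n\ge5$ and $p<2$ we also classify the $\eta_p$-isotone cones near certain symmetric cones (Theorem 11). This gives cones, arbitrarily close to the orthant, which are $\eta_p$-isotone exactly when $p\ge2$ (Corollary 12).

Two of our tools are familiar. The derivative of a best approximation operator is a weighted least squares projection (see, e.g. [5,8]), and Euclidean isotonicity can be reduced to a question about linear projections (see, e.g. [10]). The dichotomy arises because, for $p<2$, a zero of the residual has infinite weight, so least squares turns into interpolation. The main work is to show that enough zeros occur on every isotone cone, however degenerate it is.

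Section 2 contains the notation and three properties of the projection. The results are proved in Section 3, and Section 4 states what remains open.

## 2. Projection with respect to the $p$-norm

In this section we fix the notation. By Theorem 9 of [3], it is enough to consider simplicial cones.

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $q=p/(p-1)$. Denote the canonical basis by $\delta^1,\dots,\delta^n$, its sum by $\mathbf 1$, and the set of vectors with positive components by $\mathbb R^n_{++}$. For $a>0$ put $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$, and apply this to vectors componentwise. For $Z\subset[n]$, let $\mathbb R^Z$ be the subspace of vectors supported in $Z$, and $\pi_Z$ the coordinate projection onto it.

Throughout, $K$ is generated by the columns $e^1,\dots,e^n$ of an invertible matrix $E$, and $P=P_K^{\eta_p}$. The rows $f^1,\dots,f^n$ of $E^{-1}$ generate the dual cone
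$$K^*=\{g:\langle g,x\rangle\ge0\ \ \forall x\in K\}.$$
For $J\subset[n]$, let $L_J$ and $K_J$ be the subspace and the cone generated by $\{e^j:j\in J\}$. Then $K^*\cap L_J^\perp$ is generated by $\{f^i:i\notin J\}$. For $r\in\mathbb R^n_{++}$, let $\Pi_J^r$ be the orthogonal projection onto $L_J$ for the scalar product $\langle x,y\rangle_r=\sum_kr_kx_ky_k$.

Let $\mathcal E_n$ be the manifold of invertible matrices whose columns have Euclidean norm one. It has dimension $n(n-1)$ and represents each simplicial cone $n!$ times. Neighbourhoods and dimensions of families of cones refer to $\mathcal E_n$. The matrices representing $\eta_p$-isotone cones form the set $\mathcal I_p(n)\subset\mathcal E_n$.

A family of vectors *positively spans* a space if its nonnegative combinations fill that space. Equivalently, no nonzero vector of the space has a nonnegative scalar product with every member. A family which positively spans a plane has a subfamily of at most four vectors which also does so (see [2]).

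### 2.1. *Properties of the projection*

The first lemma is the optimality condition for the differentiable convex function $y\mapsto\eta_p(y-x)^p/p$ on $K$ (see also Theorem 5 of [4]).

**Lemma 1** *We have $y=P(x)$ if and only if $y\in K$ and $x=y-g^{\langle q-1\rangle}$ for some $g\in K^*$ with $\langle g,y\rangle=0$.*

For $J\subset[n]$ define the *cell*
$$C_J=\{x:\ P(x)\in K_J,\ (P(x)-x)^{\langle p-1\rangle}\in L_J^\perp\}.$$
The cells cover $\mathbb R^n$ by Lemma 1. They are closed because $P$ is continuous (Proposition 4 of [3]).

**Lemma 2** *If $P$ is isotone on each $C_J$ with $\varnothing\ne J\ne[n]$, then $K$ is $\eta_p$-isotone.*

*Proof* On the two remaining cells $P$ is zero or the identity. Let $x\le x'$ and $x^0=x$. If $x^m\ne x'$, choose a cell containing points of the segment $(x^m,x']$ arbitrarily close to $x^m$. This cell contains $x^m$. Let $x^{m+1}$ be its last point on the segment. Then $P(x^m)\le P(x^{m+1})$. No cell is chosen twice, so we reach $x'$ in finitely many steps. ■

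**Lemma 3** *Let $K$ be $\eta_p$-isotone and $J\subset[n]$, possibly empty. If $v\in K+L_J$ and $v^{\langle p-1\rangle}\in L_J^\perp$, then $\langle v^{\langle p-1\rangle},x\rangle\ge0$ for all $x\in K+L_J$.*

*Proof* There is $y\in K_J$ with $-v\le y$. Hence $0\le P(-v)\le y$, so $P(-v)\in L_J$. The orthogonality assumption says that $0$ is the unique point of $L_J$ nearest to $-v$. Since $0\in K$, it follows that $P(-v)=0$. Lemma 1 gives $v^{\langle p-1\rangle}\in K^*$, and the result follows. ■

## 3. Isotone projection cones for the $p$-norms

In this section we first construct open sets of isotone cones. We then establish the restrictions which hold for $p<2$.

### 3.1. *Open sets of isotone cones*

Fix $s>0$ and put $\varepsilon=s/(1+ns)$, so that $\varepsilon<1/n$. Let $\bar K$ be the cone with generators and dual basis
$$\bar e^j=\delta^j+s\mathbf 1,\qquad \bar f^i=\delta^i-\varepsilon\mathbf 1 .$$
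It tends to the orthant as $s\to0$. For $0<\theta\le1/2$, call $K$ *$\theta$-close* if its generators can be scaled so that $|f^i_k-\bar f^i_k|\le\theta\varepsilon$ for all $i,k$. These conditions define a base of neighbourhoods of $\bar K$.

**Lemma 4** *Let $K$ be $\theta$-close, $\varnothing\ne J\ne[n]$ and $x,x'\in C_J$. Then*
$$P(x')-P(x)=\Pi_J^r(x'-x)\tag{1}$$
*for some $r\in\mathbb R^n_{++}$ with the following properties:*

(a) *for $j\in J$, $r_j$ lies between $(1-\theta)^{2-q}$ and $(1+\theta)^{2-q}$;*

(b) *if $p\ge2$, then $r_k\le1/\varepsilon$ for all $k$;*

(c) *if $p<2$, $n=4$ and $|J|=2$, then $r_k\le2^{q-1}$ for at least one $k\notin J$.*

*Proof* Write $x=P(x)-g^{\langle q-1\rangle}$ and $x'=P(x')-(g')^{\langle q-1\rangle}$, with $g,g'\in K^*\cap L_J^\perp$. If $g=g'=0$, take $r=\mathbf 1$. Otherwise, for $t\in[0,1]$ put
$$g(t)=(1-t)g+tg'=\sum_{i\notin J}\lambda_i(t)f^i,\qquad\sigma(t)=\sum_{i\notin J}\lambda_i(t),$$
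where $\lambda_i(t)\ge0$. Define
$$\omega=\int_0^1(\varepsilon\sigma(t))^{q-2}\,dt,\qquad r_k=\omega\Big/\int_0^1|g_k(t)|^{q-2}\,dt,$$
except that $r_k=1$ when $g_k=g'_k=0$. The integrals used are finite and positive, since $q-2>-1$. For all $k$,
$$r_k\big((g'_k)^{\langle q-1\rangle}-g_k^{\langle q-1\rangle}\big)=(q-1)\,\omega\,(g'_k-g_k).$$
Thus $(g')^{\langle q-1\rangle}-g^{\langle q-1\rangle}$ is orthogonal to $L_J$ with respect to $\langle\cdot,\cdot\rangle_r$, which proves (1).

For $j\in J$ we have $(1-\theta)\varepsilon\sigma(t)\le|g_j(t)|\le(1+\theta)\varepsilon\sigma(t)$. This gives (a).

Since $|f^i_k|\le1$, we have $|g_k(t)|\le\sigma(t)$. For $q\le2$ it follows that $r_k\le\varepsilon^{q-2}\le1/\varepsilon$, which is (b).

In case (c), let $k,l$ be the indices outside $J$. Since $\varepsilon<1/4$ and $\theta\le1/2$,
$$g_k(t)+g_l(t)\ge(1-2\varepsilon-2\theta\varepsilon)\sigma(t)\ge\varepsilon\sigma(t).$$
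Hence $\max\{|g_k(t)|,|g_l(t)|\}\ge\varepsilon\sigma(t)/2$. As $q>2$, we get $1/r_k+1/r_l\ge2^{2-q}$, and (c) follows. ■

**Lemma 5** *For every $M\ge1$ there is $\theta_0>0$ with the following property. Let $K$ be $\theta_0$-close, $\varnothing\ne J\ne[n]$ and $r\in\mathbb R^n_{++}$. Suppose that $|r_j-1|\le\theta_0$ for $j\in J$, and that $r_k\le M$ for all $k\notin J$ with at most one exception. Then $\Pi_J^r(K)\subset K$.*

*Proof* Fix $J$, indices $i\notin J$ and $j\in J$, and the possibly exceptional index $m\notin J$. By Cramer's rule, the coefficient of $e^j$ in $\Pi_J^re^i$ has the form
$$\frac{\alpha_0+\alpha_1r_m}{\beta_0+\beta_1r_m},\tag{2}$$
because $r_m$ enters each determinant through a matrix of rank at most one. The denominator is the Gram determinant of the generators of $L_J$. The four coefficients are polynomials in $E$ and the other weights.

Suppose first that the generators are those of $\bar K$, the weights in $J$ equal $1$, and the remaining weights other than $r_m$ lie in $[0,M]$. The Gram matrix is positive definite even for $r_m=0$, and the $m$th components of the generators are nonzero. Therefore $\beta_0,\beta_1>0$.

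The normal equations are invariant under permutations of $J$. So (2) equals $\langle\bar e^i,h\rangle_r/\langle h,h\rangle_r$, where $h=\sum_{l\in J}\bar e^l$. This is positive for $r_m=0$ and tends to $\bar e^i_m/h_m>0$ as $r_m\to+\infty$. Hence $\alpha_0,\alpha_1>0$.

By compactness of $[0,M]$, the four coefficients stay positive under uniformly small perturbations of $E$ and of the weights in $J$. There are finitely many choices of $J,i,j,m$, and $\Pi^r_J$ fixes $e^j$ for $j\in J$. The result follows. ■

**Theorem 6** *Let $n\ge2$ and $s>0$.*

(i) *There is a neighbourhood of $\bar K$ whose members are $\eta_p$-isotone for all $p\in[2,+\infty)$.*

(ii) *If $n\le4$, then for each $p\in(1,2)$ there is a neighbourhood of $\bar K$ whose members are $\eta_p$-isotone.*

*Proof* By Lemma 2, it is enough to show that $\Pi_J^r(K)\subset K$ for the weights in Lemma 4.

In case (i) we have $0\le2-q<1$, so (a) gives $|r_j-1|\le\theta$ for $j\in J$. In view of (b), Lemma 5 applies with $M=1/\varepsilon$, independently of $p$.

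In case (ii) take $\theta$ small, depending on $p$. All entries of $E$ are then positive, which settles the case $|J|=1$. Otherwise, either $|J|=n-1$, or $n=4$ and $|J|=2$. By (a) and (c), Lemma 5 applies with $M=2^{q-1}$. ■

### 3.2. *Rigidity for $1<p<2$*

The next proposition is the source of the difference between the two ranges of $p$.

**Proposition 7** *Let $1<p<2$ and let $K$ be $\eta_p$-isotone. Let $J,Z\subset[n]$ be nonempty, with $|J|=|Z|$, and assume that:*

(i) *the vectors $\pi_Zf^i$, $i\notin J$, positively span $\mathbb R^Z$;*

(ii) *every nonzero vector of $L_J$ has at least two nonzero components outside $Z$;*

(iii) *the vectors $\pi_Ze^j$, $j\in J$, are linearly independent.*

*Then $\pi_Z(K)=\pi_Z(K_J)$.*

*Proof* By (i), there are vectors $g=\sum_{i\notin J}\lambda_if^i$ with all $\lambda_i>0$ and $\pi_Zg=0$. They form a relatively open subset of $(L_J+\mathbb R^Z)^\perp$. By (ii), $\delta^m\notin L_J+\mathbb R^Z$ for $m\notin Z$, so the $m$th coordinate does not vanish identically on that subspace. Hence we can choose $g$ with $g_k=0$ exactly for $k\in Z$.

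Let $x\in\operatorname{int}K$. By (iii), there is $y\in L_J$ with $\pi_Zy=\pi_Zx$. Put
$$h_k=\frac{y_k-x_k}{(q-1)|g_k|^{q-2}},\qquad k\notin Z.$$
Using (iii) again, choose the remaining components of $h$ so that $h\in L_J^\perp$. Let $\bar y=\sum_{j\in J}e^j$ and
$$z(t)=\bar y+ty-(g+th)^{\langle q-1\rangle}.$$
For small $|t|$ we have $\bar y+ty\in K_J$ and $g+th\in K^*\cap L_J^\perp$. Thus $P(z(t))=\bar y+ty$ by Lemma 1.

Since $q>2$, the function $t\mapsto t^{\langle q-1\rangle}$ has derivative zero at the origin. Therefore $z_k'(0)=y_k=x_k$ for $k\in Z$. For $k\notin Z$, the choice of $h_k$ gives $z_k'(0)=x_k$ as well.

As $x\in\operatorname{int}K$, we get $z(0)\le z(t)$ for small $t>0$. Isotonicity yields $y\in K\cap L_J=K_J$. So $\pi_Z(\operatorname{int}K)\subset\pi_Z(K_J)$. The latter cone is closed, and the result follows. ■

The restriction $n\le4$ in Theorem 6 cannot be relaxed.

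**Theorem 8** *Let $n\ge5$ and $1<p<2$. If $K$ is $\eta_p$-isotone, then some minor of $E$ vanishes. In particular, $\bigcup_{1<p<2}\mathcal I_p(n)$ is nowhere dense and has measure zero in $\mathcal E_n$.*

*Proof* Assume that no minor of $E$ vanishes. By Jacobi's complementary minor formula, the same holds for $E^{-1}$.

We first show that no coordinate $x_k$ changes sign on $K$. If $f^1_k,\dots,f^n_k$ have the same sign, then $\delta^k$ or $-\delta^k$ belongs to $K$, and Lemma 3 with $J=\varnothing$ proves the claim. Otherwise, there is $j$ such that both signs occur among the $f^i_k$ with $i\ne j$. Then Proposition 7 with $J=\{j\}$ and $Z=\{k\}$ proves the claim. Since $E$ has no zero entries, no nonzero vector of $K$ has a zero component.

Now let $Z=\{1,2\}$ and $a^i=\pi_Zf^i$. Since $K\cap\mathbb R^Z=\{0\}$, the $a^i$ positively span $\mathbb R^Z$, so they satisfy a linear relation with positive coefficients. They are also pairwise linearly independent. By Carathéodory's theorem, each $-a^i$ is a positive combination of two of the others. Thus each index belongs to a positively spanning triple.

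Choose such a triple $B$, an index $i\notin B$, and such a triple $B'$ containing $i$. As $n\ge5$, there are two-element sets $J\subset[n]\setminus B$ and $J'\subset[n]\setminus B'$ with $i\in J$. In particular, $J\ne J'$.

A nonzero vector of $L_J$ or $L_{J'}$ has at most one zero component. Hence Proposition 7 applies to both sets and gives $\pi_Z(K_J)=\pi_Z(K_{J'})$. This is impossible, because the $\pi_Ze^j$ are pairwise linearly independent. ■

To count parameters we must also treat degenerate cones, for which assumption (i) of Proposition 7 may fail. Call a pair $Z=\{k,l\}$ *blocked for $j$* if $K+\mathbb Re^j$ contains a nonzero vector of $\mathbb R^Z$. Equivalently, the vectors $\pi_Zf^i$, $i\ne j$, do not positively span $\mathbb R^Z$.

**Lemma 9** *Let $K$ be $\eta_p$-isotone and let $Q$ be a subset of the support of $e^j$. If every pair in $Q$ is blocked for $j$, then $|Q|\le6$.*

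*Proof* Assume that $|Q|\ge7$ and write $e=e^j$. Reflections of coordinates are isometries, so we may suppose that $e_k>0$ for $k\in Q$.

For each pair in $Q$, fix a nonzero $u\in K+\mathbb Re$ supported in that pair. Call the pair *positive* if the components of $u$ are nonnegative, *negative* if they are nonpositive, and *mixed* otherwise. For a mixed pair write $k\to l$ when $u_k>0>u_l$.

Let $t(u)$ be the unique root $t$ of
$$\langle(u-te)^{\langle p-1\rangle},e\rangle=\sum_{m:\,e_m\ne0}|e_m|^p\,(u_m/e_m-t)^{\langle p-1\rangle}=0.$$
The ratios $u_m/e_m$ are not all equal, and $t(u)$ lies strictly between the least and the greatest of them. So $t(u)>0$ for a positive pair and $t(u)<0$ for a negative pair. If $k\to l$, then
$$u_k-t(u)e_k>0>u_l-t(u)e_l.\tag{3}$$
By Lemma 3, any two of the chosen vectors satisfy
$$\langle(u-t(u)e)^{\langle p-1\rangle},u'\rangle\ge0.\tag{4}$$
We draw two consequences.

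(A) *If the pair of $u$ is disjoint from a positive pair, then $t(u)\le0$. If it is disjoint from a negative pair, then $t(u)\ge0$.* Indeed, for disjoint pairs the left side of (4) is $-t(u)^{\langle p-1\rangle}\sum_{m\in Q}e_m^{p-1}u'_m$.

(B) *If $k\to l\to m$, with corresponding vectors $u,u'$, then $t(u)>0>t(u')$.* Indeed, by (3) the $l$th term of (4) is negative. The $m$th term must then be positive, and $u'_m<0$ gives $t(u)>0$. After interchanging $u$ and $u'$ in (4), the $l$th term is again negative. The $k$th term must be positive, and $u_k>0$ gives $t(u')<0$.

Recall that every tournament has a directed path through all its vertices. If all pairs in $Q$ are mixed, there is therefore a directed path with three arcs. By (B), its middle arc has both $t>0$ and $t<0$, which is absurd.

Otherwise, delete from $Q$ the elements of one positive pair, if there is one, and of one negative pair, if there is one. At least three elements remain. By (A), all pairs among them are mixed, and their values of $t$ do not take both signs. But these elements contain a directed path with two arcs, contradicting (B). ■

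We can now prove the main result. For the standard facts on semialgebraic sets used below, see Chapter 2 of [1].

**Theorem 10** *Let $n\ge2$ and $1<p<2$. Then $\mathcal I_p(n)$ contains a manifold of dimension at least $3n-4$. It is contained in a semialgebraic set of dimension at most $11n$ which does not depend on $p$.*

*Proof* The $\eta_p$-projection onto a Cartesian product of cones acts separately on the factors. Hence a product of $\eta_p$-isotone cones is $\eta_p$-isotone. Write $n=4m+\nu$ with $0\le\nu\le3$, and take $m$ factors in $\mathbb R^4$ and one in $\mathbb R^\nu$. Theorem 6(ii) gives a manifold of dimension
$$12m+\nu(\nu-1)=3n-\nu(4-\nu)\ge3n-4.$$

For the upper bound, let $E$ be any matrix of generators of an $\eta_p$-isotone cone. We describe $E$ by at most $12n$ real numbers and finitely many discrete choices.

*Step 1: discarding columns.* Choose a maximal set $N\subset[n]$, possibly empty, such that every nonzero vector of $L_J$ has at least four nonzero components whenever $J\subset N$ and $|J|\le2$. By maximality, each $e^i$ with $i\notin N$ has the form $z$ or $\gamma e^j+z$, where $j\in N$ and $z$ has at most three nonzero components. Given the columns in $N$, each other column is thus described by at most four numbers.

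*Step 2: unlinked rows.* Consider the submatrix formed by the columns in $N$, and put $R_k=\{j\in N:e^j_k\ne0\}$. Renumber the coordinates so that $|R_1|\ge\dots\ge|R_n|$. Call row $k$ *linked* if there are $l<k$ and $j\in R_k\cap R_l$ such that $\{k,l\}$ is not blocked for $j$.

For $j\in N$, any two unlinked rows in the support of $e^j$ form a pair blocked for $j$. By Lemma 9, the unlinked rows of the submatrix contain at most $6|N|$ nonzero entries altogether.

*Step 3: linked rows.* Let $k$ be linked through $l$ and $j$, and put $Z=\{k,l\}$. There is $B\subset[n]\setminus\{j\}$ with $|B|\le4$ such that the $\pi_Zf^i$, $i\in B$, positively span $\mathbb R^Z$. Every two-element set $J\subset N\setminus B$ satisfies assumptions (i) and (ii) of Proposition 7.

Consequently, any two linearly independent vectors among the $\pi_Ze^i$, $i\in N\setminus B$, generate the same cone $\pi_Z(K)$. These vectors therefore lie on at most two lines through the origin. One of the lines contains $\pi_Ze^j$, so it has an equation $x_k=\alpha x_l$ with $\alpha\ne0$. There are two cases.

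* The second line is absent or has an equation $x_k=\beta x_l$. Then $e^i_k$ equals $\alpha e^i_l$ or $\beta e^i_l$ for each $i\in N\setminus B$.
* The second line is $x_l=0$. Then $e^i_k=\alpha e^i_l\ne0$ for all $i\in R_l\setminus B$. The number of other nonzero entries of row $k$ is $|R_k|-|R_l\setminus B|$, which is at most $4$ because $|R_k|\le|R_l|$.

In both cases, apart from at most four entries, each entry of row $k$ of the submatrix is $0$, $\alpha$ or $\beta$ times the corresponding entry of the earlier row $l$. Given the earlier rows, a linked row is thus described by at most six numbers.

*Step 4: counting.* We have used at most
$$4(n-|N|)+6|N|+6n\le12n$$
numbers. Once the discrete choices are fixed, the entries of $E$ are polynomials in them. So all the matrices under consideration lie in a finite union $X$ of polynomial images of $\mathbb R^{12n}$, depending only on $n$. The set $X$ is semialgebraic and $\dim X\le12n$.

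Let $Y$ consist of those $E\in\mathcal E_n$ for which $ED\in X$ for all positive diagonal matrices $D$. Then $Y$ is semialgebraic and contains $\mathcal I_p(n)$. Since $(E,D)\mapsto ED$ is injective on such pairs, $\dim Y+n\le12n$. ■

Near $\bar K$ the isotone cones can be identified exactly. We say that $K$ is of *rank-one type* if its generators can be scaled to
$$e^j=b+d_j\delta^j,\qquad j\in[n],\tag{5}$$
with $b,d\in\mathbb R^n_{++}$. For $n\ge3$, after the normalization $b_1=s$, the vectors $b$ and $d$ are recovered smoothly from ratios of entries within the columns of $E$. These cones therefore form a manifold of dimension $2n-1$, on which $\bar K$ corresponds to $(b,d)=(s\mathbf 1,\mathbf 1)$.

**Theorem 11** *Let $n\ge5$ and $s>0$.*

(i) *There is a neighbourhood of $\bar K$ in which every cone that is $\eta_p$-isotone for some $p\in(1,2)$ is of rank-one type.*

(ii) *For each $p\in(1,2)$ there is a neighbourhood of $\bar K$ in which every cone of rank-one type is $\eta_p$-isotone.*

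*Proof* (i) Let $k,l,j,j',m$ be distinct, $Z=\{k,l\}$ and $J=\{j,j'\}$. For $\bar K$, the vectors $\pi_Zf^k,\pi_Zf^l,\pi_Zf^m$ are
$$(1-\varepsilon,-\varepsilon),\quad(-\varepsilon,1-\varepsilon),\quad(-\varepsilon,-\varepsilon),$$
and they positively span the plane. The rows $j,j',m$ of the columns in $J$ are $(1+s,s)$, $(s,1+s)$, $(s,s)$, which are pairwise linearly independent. Hence assumptions (i) and (ii) of Proposition 7 hold near $\bar K$.

The conclusion of that proposition fails near $\bar K$. Indeed, the ratio $x_k/x_l$ is close to $1$ on $K_J\setminus\{0\}$, but close to $(1+s)/s$ at $e^k$. So, for a cone which is isotone for some $p<2$, assumption (iii) must fail.

It follows that $\rho_{kl}=e^j_k/e^j_l$ does not depend on $j\notin\{k,l\}$. Taking $j\notin\{k,l,m\}$ gives $\rho_{kl}\rho_{lm}=\rho_{km}$. Thus $\rho_{kl}=b_k/b_l$ for some $b\in\mathbb R^n_{++}$. Outside its $j$th component, $e^j$ is then proportional to $b$. This is (5), and $d_j>0$ because $K$ is close to $\bar K$.

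(ii) Let $K$ be $\theta$-close and given by (5), and let $J,r$ be as in Lemma 4. For $i\notin J$ write
$$\Pi_J^re^i=\sum_{j\in J}c_je^j,\qquad C=\sum_{j\in J}c_j,\qquad z=e^i-\Pi_J^re^i,\qquad S=\langle z,b\rangle_r.$$
Put $\mu_j=1/(r_jb_jd_j)$ and $\tau=\sum_{j\in J}b_j/d_j$. For $j\in J$ we have $z_j=(1-C)b_j-c_jd_j$, and orthogonality gives $S+r_jd_jz_j=0$. Hence
$$c_j=\frac{b_j}{d_j}(1-C+S\mu_j),\qquad(1+\tau)S=(1-C)\sum_{k\notin J}r_kb_k^2+r_ib_id_i.\tag{6}$$
If $C\le1$, then $S>0$ and all $c_j>0$. If $C>1$, summing the first equality over $J$ gives
$$S\bar\mu=C-1+C/\tau>(C-1)(1+1/\tau),$$
where $\bar\mu$ is a weighted mean of the $\mu_j$. By (6), $c_j>0$ whenever $\mu_j/\bar\mu\ge\tau/(1+\tau)$.

As $\theta\to0$, we have $\tau\to|J|s$ and, by Lemma 4(a), $\mu_j\to1/s$ uniformly. So the last condition holds for small $\theta$. Thus $\Pi_J^r(K)\subset K$, and Lemma 2 completes the proof. ■

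**Corollary 12** *Let $n\ge5$ and $s>0$. Replace the generator $\bar e^3$ of $\bar K$ by $\bar e^3+t\delta^1$. For all sufficiently small $t\ne0$, the set of $p\in(1,+\infty)$ for which the resulting cone is $\eta_p$-isotone is exactly $[2,+\infty)$.*

*Proof* The minor in rows $1,2$ and columns $3,4$ equals $st\ne0$, so the cone is not of rank-one type. Apply Theorems 6(i) and 11(i). ■

## 4. Final remarks

The Euclidean criterion of [6,7] consists of inequalities which can all hold strictly. For $1<p<2$ and $n\ge5$, Theorem 8 shows that no nonvacuous sufficient condition for $\eta_p$-isotonicity is stable under perturbations of the cone. By Theorem 10, the isotone cones then have codimension at least $n^2-12n$. The same results hold for the powers of $\eta_p$ considered in [3], since these define the same projection.

We have not determined the best constant in Theorem 10. It would be interesting to know whether the value $3n$, attained by products of four-dimensional cones when $4$ divides $n$, is the true upper bound. We also leave open whether the local description in Theorem 11 extends to a classification of all $\eta_p$-isotone cones for $1<p<2$.
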